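\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Nc}{\mathscr N}
\newcommand{\Cf}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{The Output of a Continuous-Depth Multi-Headed Transformer\\ Determines All of its Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

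\begin{abstract}
\noindent
Continuous-depth models describe a transformer by a curve $t\mapsto\Theta_t$ of distributions of attention heads. Only the final state of the tokens is observed, and a non-autonomous flow is usually far from being determined by its endpoint. We prove that softmax attention on the sphere $\Sp$, $d\geq3$, is an exception. We work in an explicit class of weight trajectories, which are only measurable in time. The class contains almost every realization of Ornstein--Uhlenbeck weights, and every symmetric tied model with positive definite mean value matrix. Within it, and up to a reparametrization of depth, the input--output map determines all the heads at almost every depth when they are finitely many. For a continuum of symmetric tied heads it determines the velocity field, hence every hidden state, and the time-dependent interaction energy up to additive constants. The statement is false without layer normalization. The proof turns the depth variable into a curve in hyperbolic space and the layers into multipole sources along that curve, which are then recovered by unique continuation. As a consequence, finitely many prompts determine equicontinuous weights of a discrete tied network to any given accuracy, uniformly in the number of layers.
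\end{abstract}

\textbf{AMS subject classifications (MSC2020):} 68T07, 35R30, 35Q49, 93B30, 35B60.

\section{Introduction}

The forward pass of a transformer \cite{vaswani} can be modelled as a system of interacting particles, in which depth plays the role of time and layer normalization confines the tokens to a sphere \cite{sander,glpr}. The resulting continuity equation has been used to study clustering, variational structure and expressivity \cite{glpr,burger,castin,grr}.

Massucco, Del Grande, Carioni, Brune and Sch\"onlieb \cite{source} brought this model closer to practice by letting the weights vary across heads and layers. In their formulation a network is a curve $t\mapsto\Theta_t$ of probability measures on the space of heads. They study the continuous dependence of the flow on this curve, and they propose to treat $\Theta_t$ and the associated energy as design variables. A similar parametrization underlies the training theory of \cite{barboni}. These uses raise the question of how much of $\Theta_t$ belongs to the function that the network computes. If unrelated curves give the same output, then the weights, the hidden states and the energy at an intermediate depth are artefacts of one particular realization.

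For finitely many layers this is the identifiability problem, which Fefferman \cite{fefferman} solved for generic sigmoid networks. Henry, Marchetti and Kohn \cite{hmk} treated deep linear attention and a single softmax layer, and conjectured generic identifiability for deep softmax attention. Single layers are analysed further in \cite{tran,bhattamishra}. Identifiability and parameter extraction for several layers have been studied very recently in \cite{konda,sarangi,extract1,extract2}, in part for richer architectures than ours. All these works concern a fixed finite depth.

Continuous depth is a different problem. There is no first or last layer to remove, the unknown is a measurable function of time with values in a space of measures, and uniqueness at each finite depth need not survive the limit. One might even expect a negative answer, since a diffeomorphism is the endpoint of many isotopies. Our goal is to show that, nevertheless, \emph{the final state of the Transformer PDE determines the equation at every earlier time}. We are not aware of an earlier result of this kind for continuous-depth attention.

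\subsection{Mathematical framework and main results}

A head is a pair $\theta=(D,V)$ of $d\times d$ matrices, where $D=Q^\top K$ is the score matrix and $V$ is the value matrix. The softmax Transformer PDE of \cite{source} is
\begin{equation}\label{eq:pde}
\partial_t\mu_t+\operatorname{div}(\mu_t\mathcal V_t[\mu_t])=0,\qquad
\mathcal V_t[\mu](x)=P_x^\perp\int\frac{\int e^{\langle x,Dy\rangle}Vy\dd\mu(y)}{\int e^{\langle x,Dy\rangle}\dd\mu(y)}\dd\Theta_t(D,V),
\end{equation}
on $[0,T]\times\Sp$, where $P_x^\perp v=v-\langle v,x\rangle x$. The heads are \emph{tied} if $V=D=D^\top$. This is the setting in which \cite{source} introduces the energy
\begin{equation}\label{eq:energy}
\mathcal E(\mu,t)=\frac12\iiint e^{\langle x,Dy\rangle}\dd\mu(x)\dd\mu(y)\dd\Theta_t .
\end{equation}
We use only equation \eqref{eq:pde}, and no gradient flow structure.

Suppose that two \emph{regular} trajectories $(\Theta_t)_{t\leq T}$ and $(\tilde\Theta_t)_{t\leq\tilde T}$ produce the same final state from every initial state. We prove that there is an increasing bijection $\phi:[0,T]\to[0,\tilde T]$ such that
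\begin{equation}\label{eq:equiv}
\mathcal V_t[\mu]=\dot\phi(t)\,\tilde{\mathcal V}_{\phi(t)}[\mu]\qquad\text{for a.e. }t\text{ and every }\mu,
\end{equation}
in each of two cases: finitely many arbitrary heads (Theorem~\ref{thm:heads}), and arbitrary distributions of tied heads (Theorem~\ref{thm:tied}). The converse is immediate. In the first case the heads themselves are recovered. Regularity (Definition~\ref{def:regular}) is a non-degeneracy condition and involves no smoothness in time. It holds almost surely when the weights follow a stochastic differential equation with non-degenerate additive noise. It holds for all tied trajectories with positive definite mean value matrix. No smallness of the weights or of $T$ is required.

The mechanism comes from layer normalization. If almost all tokens of a prompt coincide, the remaining ones are moved by M\"obius transformations of the sphere. These transformations define a curve $t\mapsto B_t$ in hyperbolic space. The first-order response to a perturbation of the prompt is a sum of contributions from all depths, and each one is a multipole located at $B_t$ and seen from the sphere at infinity. A curve does not disconnect a space of dimension at least three. Unique continuation therefore carries the data from the sphere up to each point of the curve, where the corresponding layer can be read off.

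Several ingredients come from elsewhere. The M\"obius reduction is classical for Kuramoto models \cite{ws,lms}. The idea of reading an architecture from complex singularities is Fefferman's \cite{fefferman}. At finite depth, perturbations of consensus prompts are used in \cite{konda} and long-prompt asymptotics in \cite{extract2}. Higher-order linearization \cite{klu} and the location of sources by unique continuation \cite{ebhd} are standard in inverse problems.

\subsection{Summary of main contributions and plan of the paper}

\begin{itemize}
\item \textbf{Depth as a curve in hyperbolic space.} In Section~\ref{sec:curve} we construct the curve $B_t$, define regular trajectories and verify regularity in the cases above.
\item \textbf{Uniqueness for line sources.} In Section~\ref{sec:sources} we show that boundary data determine the leading transverse part of a multipole density on a Lipschitz curve.
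\item \textbf{Identifiability of the Transformer PDE.} In Section~\ref{sec:ident} we recover first the depth variable, then the heads, and finally, by a second linearization, the equation for a continuum of tied heads.
\item \textbf{Stability uniformly in depth.} In Section~\ref{sec:stab} we deduce a converse to the stability under weight perturbations of \cite{source}. It applies to discrete networks and uses finitely many prompts.
\end{itemize}

\section{From the Transformer PDE to a curve in hyperbolic space}\label{sec:curve}

Throughout, $d\geq3$. The product $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\CC^d$, and $\Nc=\{\xi\in\CC^d:\langle\xi,\xi\rangle=0\}$. This cone is irreducible and spans $\CC^d$. For a map $q:\Sp\to\R^d$, possibly constant, $Pq$ denotes the tangent field $x\mapsto P_x^\perp q(x)$.

\subsection{Weight trajectories and input--output maps}

Let $\mathbb W$ be the space of heads and $\mathbb W_s$ the subspace of tied heads. A \emph{weight trajectory} is a Borel family $(\Theta_t)_{t\in[0,T]}$ of finite positive measures on $\mathbb W$ such that
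\begin{equation}\label{eq:moments}
\sup_t\int e^{r|\theta|}\dd\Theta_t(\theta)<\infty\qquad\text{for every }r>0.
\end{equation}
This covers bounded and Gaussian weights. We allow masses other than one only in order to reparametrize time. The trajectory has \emph{finitely many heads} if each $\Theta_t$ has finite support, and it is \emph{tied} if each $\Theta_t$ is concentrated on $\mathbb W_s$.

By \eqref{eq:moments}, the field $\mathcal V_t[\mu](x)$ is Lipschitz in $x$ and, for the distance $\mathrm W_1$, in $\mu$, uniformly in $t$. Hence \eqref{eq:pde} has a unique solution with datum $\mu$. It is given by $\mu_t=\Phi_t[\mu]_\#\mu$, where $\Phi_t[\mu]$ is the flow of $\mathcal V_t[\mu_t]$. The \emph{input--output map} is the continuous map $(\mu,x)\mapsto\Phi_T[\mu](x)$. By density, it is determined by the outputs on finite prompts. It is also determined by the map $\mu\mapsto\mu_T$, because atoms of distinct masses can be followed individually.

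A \emph{change of depth} is an increasing bijection $\phi:[0,T]\to[0,\tilde T]$ such that $\phi$ and $\phi^{-1}$ are absolutely continuous. Two trajectories are \emph{equivalent} if \eqref{eq:equiv} holds for some change of depth. In that case $\Phi_t=\tilde\Phi_{\phi(t)}$ for all $t$.

We shall use the mean value matrix and the matrix-valued \emph{head measure},
\[
A_t=\int V\dd\Theta_t,\qquad \mathfrak m_t=\int V\delta_D\dd\Theta_t .
\]
The field $\mathcal V_t$ depends only on $\mathfrak m_t$, and linearly. We also set
\begin{equation}\label{eq:kernels}
k_t^p(x,w)=\int\langle x,Dw\rangle^p\,Vw\dd\Theta_t,\qquad
k_t=\sum_{p\geq0}\frac{k_t^p}{p!},\qquad
\sigma_t^p(x,w)=\langle x,k_t^p(x,w)\rangle .
\end{equation}

\begin{lemma}\label{lem:vandermonde}
Let $\mathfrak m=\sum_hV_h\delta_{D_h}$ be a finite sum. If $\sum_h\langle\xi,V_hw\rangle\langle\xi,D_hw\rangle^p=0$ on $\Nc\times\CC^d$ for every $p\geq1$, then $\mathfrak m$ is concentrated at $D=0$.
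\end{lemma}

\begin{proof}
Otherwise, after merging and discarding terms, the sum is non-empty, the $D_h$ are distinct and non-zero, and the $V_h$ are non-zero. No non-zero bilinear form vanishes on the irreducible variety $\Nc\times\CC^d$. Hence at some point the numbers $\langle\xi,D_hw\rangle$ are distinct and non-zero, and all $\langle\xi,V_hw\rangle$ are non-zero. This contradicts the invertibility of the Vandermonde matrix.
\end{proof}

\subsection{Consensus prompts and depth curves}

Let $\dot G_t=A_tG_t$ with $G_0=\mathrm{Id}$, and fix $z\in\Sp$. Since $\mathcal V_t[\delta_z]=P(A_tz)$, the solution with datum $\delta_z$ is $\delta_{z_t}$, and $M_t:=\Phi_t[\delta_z]$ is the flow of $Pa_t$, where
\[
z_t=\frac{G_tz}{|G_tz|},\qquad a_t=A_tz_t .
\]
For each $t$, the map $z\mapsto z_t$ is a diffeomorphism of $\Sp$.

Write points of $\R^{1+d}$ as $X=(X_0,\vec X)$. Set $X\cdot Z=X_0Z_0-\langle\vec X,\vec Z\rangle$ and $e_0=(1,0)$. Hyperbolic space is $\mathbb H^d=\{B:B\cdot B=1,\ B_0>0\}$. For $a\in\R^d$ let $\mathsf b(a)X=(\langle a,\vec X\rangle,X_0a)$, which is an element of $\mathfrak{so}(1,d)$. We define Lorentz matrices $L_t$ and the \emph{depth curve} of $z$ by
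\[
\dot L_t=\mathsf b(a_t)L_t,\qquad L_0=\mathrm{Id},\qquad B_t=L_t^{-1}e_0\in\mathbb H^d .
\]
If $\dot X=\mathsf b(a)X$, then $x=\vec X/X_0$ solves $\dot x=a-\langle a,x\rangle x$. This gives the first identity below, and the other two follow by differentiation:
\begin{equation}\label{eq:lorentz}
L_t(1,x)=\big(B_t\cdot(1,x)\big)\,(1,M_tx),\qquad L_t(1,z)=(|G_tz|,G_tz),\qquad \dot B_t=-L_t^{-1}(0,a_t).
\end{equation}
Moreover, for every fixed $X$, the vector $X_t=L_t^{-1}X$ solves
\begin{equation}\label{eq:transport}
\dot X_t=(X_t\cdot B_t)\dot B_t-(X_t\cdot\dot B_t)B_t .
\end{equation}
This equation is invariant under changes of depth, and it shows that the curve $B$ determines $L$.

We denote by
\[
\Cf=\{x\mapsto P_x^\perp\beta+\Omega x:\ \beta\in\R^d,\ \Omega^\top=-\Omega\}
\]
the space of conformal vector fields. The field with parameters $(\beta,\Omega)$ is induced by $\mathsf b(\beta)+\operatorname{diag}(0,\Omega)\in\mathfrak{so}(1,d)$. Thus $\Cf$ is a Lie algebra, and the pull-back $M_t^*$ acts on it as conjugation by $L_t^{-1}$.

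\subsection{Regular trajectories}

\begin{defi}\label{def:regular}
A weight trajectory is \emph{regular} if the following conditions hold.
\begin{enumerate}[label=(\textbf{R\arabic*})]
\item\label{R1} $\rank A_t\geq3$ for a.e. $t$.
\item\label{R2} For a.e. $t$ there is $p\geq1$ such that $\sigma_t^p\not\equiv0$ on $\Nc\times\CC^d$.
\item\label{R3} For a.e. $z\in\Sp$ the depth curve $t\mapsto B_t$ is injective.
\end{enumerate}
\end{defi}

Condition \ref{R2} excludes layers with uniform attention. Condition \ref{R3} excludes networks that undo their own work, and it cannot be dropped. Indeed, any trajectory followed by its time reversal, with $V$ replaced by $-V$, computes the identity.

\begin{prop}\label{prop:regular}
\leavevmode
\begin{enumerate}[label=\upshape(\roman*)]
\item If $A_t+A_t^\top$ is positive definite for a.e. $t$, or negative definite for a.e. $t$, then \ref{R1} and \ref{R3} hold.
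\item For tied trajectories, \ref{R1} implies \ref{R2} with $p=1$. For finitely many heads, \ref{R2} holds if and only if, for a.e. $t$, the measure $\mathfrak m_t$ is not concentrated at $D=0$.
\item Let $\theta_t=(\theta_t^{(1)},\dots,\theta_t^{(H)})$ solve $\mathrm d\theta_t=f(\theta_t,t)\dd t+g\dd W_t$ in $\mathbb W^H$ or in $\mathbb W_s^H$, with any initial law. Assume that $f$ is Borel and uniformly Lipschitz in $\theta$, that $f(0,\cdot)$ is bounded, and that $g$ is a constant invertible matrix. Then $\Theta_t=\frac1H\sum_h\delta_{\theta_t^{(h)}}$ is almost surely regular.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The matrix $A_t$ is invertible. By \eqref{eq:lorentz} we have $B_t\cdot(1,z)=|G_tz|$, which is strictly monotone in $t$.

(ii) For orthonormal $u,v$ and $\xi=u+iv\in\Nc$, tied heads give
\[
\sigma_t^1(\xi,\bar\xi)=\int\big(\langle u,Du\rangle+\langle v,Dv\rangle\big)^2\dd\Theta_t .
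\]
If this always vanishes, any two eigenvalues of $A_t$ sum to zero. Since $d\geq3$, this forces $A_t=0$. The second claim follows from Lemma~\ref{lem:vandermonde}.

(iii) We condition on $\theta_0$, and by Girsanov's theorem we may take $f=0$. For $t>0$ the weights have a density. Hence, almost surely, $A_t$ is invertible and the matrices $D_t^{(h)}$ are distinct and non-zero. Fubini's theorem and (ii) give \ref{R1} and \ref{R2}. The process $A$ is a non-degenerate Brownian motion in the space $\mathbb V$ of all matrices, or of all symmetric matrices. By Fubini's theorem again, it remains to fix $z$ and show that $B$ is almost surely injective.

For $A\in C([0,T];\mathbb V)$ and $s<t$, set $\Psi(A,s,t)=\vec B_t-\vec B_s\in\R^d$. This map is locally Lipschitz, and its derivative in $A$ is jointly continuous. Perturb $A$ in the direction $\chi E$, where $E\in\mathbb V$ and $\chi$ is a smooth probability density supported in $(t-\eps,t)$. For small $\eps$ the point $B_s$ does not move, while the variation of $B_t$ tends to $-L_t^{-1}(0,Ez_t)$ as $\eps\to0$. These limits fill the tangent space of $\mathbb H^d$ at $B_t$. Hence there are smooth paths $E_1,\dots,E_d$, vanishing at time zero, on whose span the derivative of $\Psi$ is invertible.

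By continuity, there are a closed ball $\mathcal U$ around $A$ and a compact neighbourhood $J$ of $(s,t)$ with the following property. If $(A^1,s_1,t_1)$ and $(A^2,s_2,t_2)$ are zeros of $\Psi$ in $\mathcal U\times J$ and $A^1-A^2=\sum_ic_iE_i$, then
\[
|c|\leq C\big(|s_1-s_2|+|t_1-t_2|\big).
\]
Consider the closed set of paths in $\mathcal U$ for which $\Psi$ has a zero in $J$. It meets each translate of $\operatorname{span}(E_i)$ in a Lipschitz image of a planar set, and this image is Lebesgue null because $d\geq3$. The $E_i$ are Cameron--Martin directions, so the set has probability zero. Countably many neighbourhoods $\mathcal U\times J$ cover all triples.
\end{proof}

In particular, the Ornstein--Uhlenbeck weights of \cite[Section~6]{source} are almost surely regular for every $H$. Their Gaussian mean-field limit, started from a centered law and reverting to the identity, is regular by (i) and (ii).

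\section{Line sources in hyperbolic space}\label{sec:sources}

In this section we show that an identity integrated over all depths yields information at each single depth. We first treat scalar functions and then vector fields.

\subsection{A unique continuation theorem}

\begin{thm}\label{thm:source}
Let $I$ be a disjoint union of finitely many compact intervals, let $B:I\to\mathbb H^d$ be Lipschitz, and let $m\geq1$ be an integer. Let $N_t$ be homogeneous polynomials of a common degree $j$ on $\R^{1+d}$, with bounded measurable coefficients. Assume that
\[
F(X):=\int_I\frac{N_t(X)}{(B_t\cdot X)^m}\dd t=0\qquad\text{for all }X=(1,x),\ x\in\Sp .
\]
Let $t_0$ be an interior Lebesgue point of $N$ at which $\dot B_{t_0}$ exists and is non-zero, and suppose that $B_t\neq B_{t_0}$ for $t\neq t_0$. Then $N_{t_0}(X_*)=0$ for every non-zero $X_*\in\CC^{1+d}$ with
\[
X_*\cdot X_*=X_*\cdot B_{t_0}=X_*\cdot\dot B_{t_0}=0 .
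\]
\end{thm}

\begin{proof}
Let $Q(X)=X\cdot X$, $\mathbb K=\{Q>0,\ X_0>0\}$ and $\Box=\partial_0^2-\partial_1^2-\dots-\partial_d^2$. We call $\partial\mathbb K\setminus\{0\}$ the light cone. The function $F$ is analytic near the light cone, vanishes on it, and is homogeneous of degree $-\lambda$, where $\lambda=m-j$. Whenever $Q^nW$ is homogeneous of degree $-\lambda$, Euler's identity gives
\begin{equation}\label{eq:box}
\Box(Q^nW)=Q^n\Box W-2n(2\lambda+2n+1-d)\,Q^{n-1}W .
\end{equation}

\textbf{Step 1: raising $\lambda$.} Choose a real vector $E$ with $E\cdot X_*\neq0$. We apply the Thomas--Todorov operator \cite{bt} and set
\[
F^\sharp=(E\cdot X)\,\Box F+(2\lambda+3-d)\,\partial_EF .
\]
Writing $F=QW$ and using \eqref{eq:box}, we see that $F^\sharp$ vanishes on the light cone. Since $B_t\cdot B_t=1$, the function $F^\sharp$ has the same form as $F$, with exponents $(m+2,j+1)$ and numerators
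\[
N_t^\sharp(X)=m(m+1)(E\cdot X)N_t(X)+(B_t\cdot X)R_t(X).
\]
Here $R_t$ is a polynomial that depends linearly on $N_t$ and polynomially on $B_t$. It is therefore enough to prove the claim for $F^\sharp$. This operation raises both $\lambda$ and $j$ by one, so we may assume $\lambda\geq d$ and $j\geq1$.

\textbf{Step 2: a potential that vanishes off the curve.} For non-proportional $X,B\in\mathbb K$ we have $Q(X)Q(B)<(X\cdot B)^2$. We can thus define
\[
\mathscr G(X,B)=\int_{-1}^1\frac{(1-\rho^2)^{\lambda-d/2}\dd\rho}{\big(X\cdot B-\rho\sqrt{Q(X)Q(B)}\big)^{\lambda}}
=\sum_{n\geq0}c_n\frac{Q(X)^nQ(B)^n}{(X\cdot B)^{\lambda+2n}} ,
\]
which is a homogeneous version of the classical resolvent kernel of $\mathbb H^d$. The binomial series gives $c_0>0$ and
\[
\frac{c_{n+1}}{c_n}=\frac{(\lambda+2n)(\lambda+2n+1)}{2(n+1)(2\lambda+2n+3-d)} .
\]
By \eqref{eq:box}, this recursion says that $\Box_X\mathscr G=0$. The series also extends $\mathscr G$ analytically in $X$ across the light cone, where it equals $c_0(X\cdot B)^{-\lambda}$.

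Let $\partial=(\partial_{B_0},-\nabla_{\vec B})$, so that $\partial(X\cdot B)=X$, and set
\[
\mathscr U(X)=\int_I\big(N_t(\partial)\mathscr G\big)(X,B_t)\dd t .
\]
This function is analytic on $\mathbb K\setminus\R_+B(I)$ and near the light cone. It is homogeneous of degree $-\lambda$ and satisfies $\Box\mathscr U=0$. On the light cone it is a constant multiple of $F$, so it vanishes there. If $\mathscr U=Q^nW$ with $n\geq1$ and $W$ analytic, then \eqref{eq:box} and $\lambda\geq d$ force $W=0$ on the light cone. Thus $\mathscr U$ vanishes there to infinite order, and so it vanishes in a neighbourhood of the light cone.

In the unit ball $\mathbb K\cap\{X_0=1\}$, the set $\R_+B(I)$ is a finite union of Lipschitz curves. The cone over these curves with any given vertex is Lebesgue null, since $d\geq3$. Hence any two points of their complement are joined, within the complement, by two segments through a third point. By analyticity, $\mathscr U=0$ on all of $\mathbb K\setminus\R_+B(I)$.

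\textbf{Step 3: the singularity of the kernel.} We have $\mathscr G=(Q(X)Q(B))^{-\lambda/2}g(\gamma)$, where
\[
\gamma=\frac{X\cdot B}{\sqrt{Q(X)Q(B)}}-1,\qquad g(s)=\int_0^2\frac{(v(2-v))^{\lambda-d/2}}{(s+v)^\lambda}\dd v .
\]
Rescaling $v$ and using $d>2$, we get $|g^{(n)}(s)|\leq C_ns^{1-d/2-n}$. In the same way, $r^{d-2}g(r^2s)$ converges in $C^\infty_{\rm loc}(0,\infty)$, as $r\to0$, to a positive multiple of $s^{1-d/2}$. On compact subsets of $\mathbb K\times\mathbb K$, the smooth function $\gamma$ is comparable to $\varrho^2$, where $\varrho=|\vec X/X_0-\vec B/B_0|$, and $|\nabla\gamma|\leq C\varrho$. On such sets, therefore,
\begin{equation}\label{eq:kernelbound}
|\partial_B^\alpha\mathscr G(X,B)|\leq C\varrho^{\,2-d-|\alpha|}.
\end{equation}
At $X=(1,r\zeta)$ and $B=e_0+rb$ we have $r^{-2}\gamma\to\frac12|\zeta-\vec b|^2$ smoothly. Hence, for some $c>0$,
\begin{equation}\label{eq:blowup}
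r^{d-2}\mathscr G\big((1,r\zeta),e_0+rb\big)\longrightarrow c\,|\zeta-\vec b|^{2-d}\qquad\text{in }C^\infty_{\rm loc}(\{\vec b\neq\zeta\}).
\end{equation}

\textbf{Step 4: blow-up at $B_{t_0}$.} By Lorentz invariance we may assume $B_{t_0}=e_0$ and $\dot B_{t_0}=(0,e)$. Then $X_*=(0,\xi_*)$ with $\xi_*\in\Nc$ and $\langle\xi_*,e\rangle=0$. Fix a real $\zeta\neq0$ orthogonal to $e$, and let $X_r=(1,r\zeta)$. For some $\delta>0$ and all small $r$, the distance $\varrho$ between $X_r$ and $B_t$ is at least $c'(r+|t-t_0|)$ when $|t-t_0|\leq\delta$. For the remaining $t$ it is bounded below, because the curve visits $e_0$ only once. In particular $\mathscr U(X_r)=0$.

Multiply this identity by $r^{d-3+j}$. The times outside $[t_0-\delta,t_0+\delta]$ contribute $o(1)$. In the rest of the integral put $t=t_0+rs$. By \eqref{eq:kernelbound}, the integrand is dominated by the integrable function $C(1+|s|)^{2-d-j}$. Also $N_{t_0+rs}\to N_{t_0}$ in $L^1_{\rm loc}(\mathrm ds)$. With \eqref{eq:blowup} we obtain
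\begin{equation}\label{eq:line}
\int_\R\big(N_{t_0}(0,\nabla)|\cdot|^{2-d}\big)(\zeta-se)\dd s=0 .
\end{equation}
The harmonic decomposition of polynomials on $e^\perp$ gives
\[
N_{t_0}(0,\xi)=h(\xi)+\langle\xi,\xi\rangle h_1(\xi)+\langle\xi,e\rangle h_2(\xi),
\]
where $h$ is harmonic, homogeneous of degree $j$, and constant in the direction $e$. In \eqref{eq:line}, the second term vanishes because $|\cdot|^{2-d}$ is harmonic. The third is a derivative in $s$ and integrates to zero. For the first, Hobson's formula gives $h(\nabla)|\cdot|^{2-d}=c''h\,|\cdot|^{2-d-2j}$ with $c''\neq0$. So \eqref{eq:line} implies $h(\zeta)=0$. As $\zeta$ was arbitrary, $h=0$, and therefore $N_{t_0}(X_*)=0$.
\end{proof}

\subsection{Polynomial vector fields and their symbols}

We identify $v\in\R^d$ with $(0,v)$. To a tangent field $Y$ on $\Sp$ we associate
\[
\widehat Y(x)=(1,x)\wedge(0,Y(x))=e_0\wedge Y(x)+x\wedge Y(x).
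\]
Differentiating the first identity of \eqref{eq:lorentz} in $x$ gives
\begin{equation}\label{eq:covariance}
\widehat{M_t^*Y}(x)=\big(B_t\cdot(1,x)\big)^2\,(\wedge^2L_t^{-1})\,\widehat Y(M_tx).
\end{equation}
Let $\mathcal P_j$ be the space of fields $Y$ such that $\widehat Y$ is the restriction of a polynomial of degree at most $j$. The \emph{symbol} $\sym_jY$ is the restriction to $\Nc$ of the part of degree $j$ of this polynomial. It is well defined, because polynomials that vanish on $\Sp$ are multiples of $|x|^2-1$. Polynomials that vanish on $\Nc$ are multiples of $|x|^2$, so $\sym_jY=0$ if and only if $Y\in\mathcal P_{j-1}$. We write $[Y,Z]=\partial_YZ-\partial_ZY$.

\begin{lemma}\label{lem:symbols}
\leavevmode
\begin{enumerate}[label=\upshape(\roman*)]
\item Let $q$ be a polynomial map of degree at most $p$, with part $q_p$ of degree $p$. Then $Pq\in\mathcal P_{p+2}$ and $\sym_{p+2}Pq=-\langle q_p(\xi),\xi\rangle\,e_0\wedge\xi$.
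\item Let $q$ be linear and let $Z\in\Cf$ have parameters $(\beta,\Omega)$. Then $[Z,Pq]\in\mathcal P_4$, with symbol $\langle\beta,\xi\rangle\langle q(\xi),\xi\rangle\,e_0\wedge\xi$.
\item $\mathcal P_2=\Cf$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\widehat{Pq}=e_0\wedge(q-\langle q,x\rangle x)+x\wedge q$.

(ii) The bracket is tangent, so it equals its own projection. This gives
\[
[Z,Pq]=P\big(\partial_Zq-\langle q,x\rangle\beta+\langle\beta,x\rangle q-\Omega q\big).
\]
The polynomial in parentheses has degree at most two, with quadratic part $-\langle q,x\rangle\beta$. Now apply (i).

(iii) Clearly $\Cf\subset\mathcal P_2$. If $Y\in\mathcal P_2$, then $Y$ is a polynomial of degree at most two, and its quadratic part satisfies $\xi\wedge Y_2(\xi)=0$ on $\Nc$. The $i$-th component of $Y_2$ then vanishes on $\Nc\cap\{\xi_i=0\}$. Since $\sum_{l\neq i}\xi_l^2$ is square-free, this component equals $c_i\langle\xi,\xi\rangle-\xi_i\langle\beta_i,\xi\rangle$ for some $c_i\in\R$ and $\beta_i\in\R^d$. It follows that $\xi_i\xi_l\langle\beta_i-\beta_l,\xi\rangle=0$ on $\Nc$, so all the $\beta_i$ equal one vector $\beta$. Then $Y-P\beta$ is affine on $\Sp$ and tangent. It is therefore of the form $\Omega x$ with $\Omega$ skew-symmetric.
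\end{proof}

In the next statement, $I$ is the time interval of one trajectory or the disjoint union of the intervals of two. The objects $a,L,M,B$ are those of a fixed $z$.

\begin{prop}[Localization in depth]\label{prop:local}
Let $j\geq3$, and let $(Y_s)_{s\in I}$ be a bounded measurable family in $\mathcal P_j$ with $\int_IM_s^*Y_s\dd s\in\Cf$. Let $t$ be an interior Lebesgue point of $Y$ and of $a$. Assume that $a_t\neq0$ and that $B_s\neq B_t$ for $s\neq t$. Then $\sym_jY_t(\xi)=0$ for all $\xi\in\Nc$ with $\langle\xi,a_t\rangle=0$.
\end{prop}

\begin{proof}
Choose, linearly in $Y_s$, a homogeneous polynomial $\Pi_s$ of degree $j$ with $\Pi_s(1,x)=\widehat Y_s(x)$. Let $R$ be a homogeneous quadratic polynomial that represents the integral in the same way. By \eqref{eq:covariance}, each component of
\[
N_s(X)=(\wedge^2L_s^{-1})\,\Pi_s(L_sX)-|I|^{-1}(B_s\cdot X)^{j-2}R(X)
\]
satisfies the hypotheses of Theorem~\ref{thm:source} with $m=j-2$. For $\xi\neq0$, the vector $X_*=L_t^{-1}(0,\xi)$ is admissible by \eqref{eq:lorentz}. We conclude that $\sym_jY_t(\xi)=\Pi_t(0,\xi)=0$.
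\end{proof}

The constraint $\langle\xi,a_t\rangle=0$ will be removed by varying $z$.

\begin{lemma}\label{lem:vary}
Let $A$ be a real matrix of rank at least three, and let $\sigma$ be a polynomial with $\sigma\not\equiv0$ on $\Nc\times\CC^d$. Then for a.e. $z\in\Sp$ we have $Az\neq0$, and there are $\xi\in\Nc$ and $w\in\R^d$ with $\langle\xi,Az\rangle=\langle w,z\rangle=0$ and $\sigma(\xi,w)\neq0$.
\end{lemma}

\begin{proof}
Suppose that the claim fails on a cone $\mathcal Z\subset\R^d$ of positive measure. Let $z_0$ be a density point of $\mathcal Z$ with $Az_0\neq0$. For complex $z$ near $z_0$, the Gram--Schmidt process gives a complex orthogonal matrix $R(z)$, holomorphic in $z$, which maps $(Az_0)^\perp$ onto $(Az)^\perp$. For $\xi_0\in\Nc\cap(Az_0)^\perp$ and $v\in\CC^d$, the holomorphic function
\[
z\mapsto\sigma\Big(R(z)\xi_0,\ v-\frac{\langle v,z\rangle}{\langle z,z\rangle}z\Big)
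\]
vanishes on $\mathcal Z$, hence identically. So $\sigma(\xi,w)=0$ whenever $\xi\in\Nc$ and the linear forms $\langle A^\top\xi,\cdot\rangle$ and $\langle w,\cdot\rangle$ have a common complex zero near $z_0$.

The set $\Nc\cap(Az_0)^\perp$ spans a space of dimension $d-1$, so it contains some $\xi_0$ with $A^\top\xi_0\neq0$. Choose $w_0\perp z_0$ linearly independent of $A^\top\xi_0$. For every pair near $(\xi_0,w_0)$, the two forms have a common zero near $z_0$. Thus $\sigma$ vanishes on an open subset of the irreducible variety $\Nc\times\CC^d$, which is a contradiction.
\end{proof}

\section{Identifiability of the Transformer PDE}\label{sec:ident}

We now compare two trajectories with the same input--output map. Objects associated with the second one carry a tilde.

\subsection{Expansion around a consensus prompt}

Fix $z\in\Sp$ and $w\perp z$, and set
\[
y=\frac{z+\eta w}{|z+\eta w|},\qquad \mu^\eps=(1-\eps)\delta_z+\eps\delta_y .
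\]
These are the only inputs that we use. The solution $\mu_t^\eps$ has two atoms, $z_t^\eps$ and $z_t^\eps+u_t^\eps$, and
\[
\mathcal V_t[\mu_t^\eps](x)=P_x^\perp\Big(A_tz_t^\eps+\int\frac{\eps e^{\langle x,Du_t^\eps\rangle}}{1-\eps+\eps e^{\langle x,Du_t^\eps\rangle}}\,Vu_t^\eps\dd\Theta_t\Big).
\]
By \eqref{eq:moments}, the right-hand side is smooth in $\eps\in[0,1]$ and in the positions, with bounds uniform in $t$. Hence the flow is smooth in $(\eps,\eta,x)$. Write $z_t^\eps=z_t+\eps z_t^1+\eps^2z_t^2+O(\eps^3)$ and $u_t^\eps=u_t+\eps u_t^1+O(\eps^2)$. Then
\[
u_t=M_ty-z_t=\eta w_t+O(\eta^2),\qquad w_t:=\mathrm dM_t(z)w,
\]
and $w_t$ ranges over $z_t^\perp$ as $w$ ranges over $z^\perp$. The velocity equals $Pa_t+\eps v_t^1+\eps^2v_t^2+O(\eps^3)$, where
\begin{align}
v_t^1&=P\big(A_tz_t^1+k_t(\cdot,u_t)\big),\label{eq:v1}\\
v_t^2&=P\big(A_tz_t^2+\partial_wk_t(\cdot,u_t)u_t^1+k_t(\cdot,u_t)-\tfrac12k_t(\cdot,2u_t)\big).\label{eq:v2}
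\end{align}
Let $U_t^i=M_t^*v_t^i$. The map $M_t^{-1}\circ\Phi_t[\mu^\eps]$ is the flow of $\eps U_t^1+\eps^2U_t^2+O(\eps^3)$. As a map into $\R^d$, it therefore equals
\begin{equation}\label{eq:expansion}
\mathrm{id}+\eps\int_0^tU_s^1\dd s+\eps^2\int_0^t\Big(U_s^2+\int_0^s\partial_{U_r^1}U_s^1\dd r\Big)\dd s+O(\eps^3).
\end{equation}
If the two input--output maps agree, then order zero gives $M_T=\tilde M_{\tilde T}$. Since $P(A_tz_t^1)\in\Cf$, order one gives
\begin{equation}\label{eq:first}
\int_0^TM_t^*Pk_t(\cdot,u_t)\dd t-\int_0^{\tilde T}\tilde M_t^*P\tilde k_t(\cdot,\tilde u_t)\dd t\in\Cf .
\end{equation}

We call an interior time \emph{good} if the conditions in \ref{R1} and \ref{R2} hold there and it is a Lebesgue point of every polynomial moment of $\Theta$. For a regular trajectory, almost every time is good. Every family $Y_s$ to which we apply Proposition~\ref{prop:local} is a linear combination of moments, with coefficients continuous in $s$. So good times are Lebesgue points of $Y$ and of $a$, for all $z$ and $w$.

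\subsection{Recovery of the depth variable}

\begin{prop}\label{prop:clock}
Let $\Theta$ and $\tilde\Theta$ be regular trajectories with the same input--output map. Then there is a change of depth $\phi$ such that $A_t=\dot\phi(t)\tilde A_{\phi(t)}$ for a.e. $t$.
\end{prop}

\begin{proof}
\textbf{Step 1: the depth curves have the same image.} Let $\mathcal T$ be a countable dense set of good times of $\Theta$. For each $t\in\mathcal T$ choose $p\geq1$ as in \ref{R2}. For a.e. $z$, the curve $B$ is injective and, for all $t\in\mathcal T$, the point $z_t$ satisfies the conclusion of Lemma~\ref{lem:vary} for $A_t$ and $\sigma_t^p$. Fix such a $z$, and suppose that $B_t\notin\tilde B([0,\tilde T])$ for some $t\in\mathcal T$.

The coefficient of $\eta^{p+1}$ in $k_s(x,u_s)$ is a polynomial of degree at most $p$ in $x$, whose part of degree $p$ is $k_s^p(x,w_s)/p!$. Take this coefficient in \eqref{eq:first}, and apply Proposition~\ref{prop:local} on $[0,T]\sqcup[0,\tilde T]$ with $j=p+2$. By Lemma~\ref{lem:symbols}(i), we get $\sigma_t^p(\xi,w_t)=0$ for all $\xi\in\Nc\cap a_t^\perp$ and all $w_t\perp z_t$. This contradicts the choice of $z$.

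By density of $\mathcal T$, the image of $B$ is contained in that of $\tilde B$. By symmetry, the two images coincide for a.e. $z$.

\textbf{Step 2: a change of depth for each $z$.} For a.e. $z$, both curves are injective and start at $e_0$. Their speeds $|a_t|$ and $|\tilde a_t|$ are positive for a.e. $t$, by \ref{R1} and Fubini's theorem. Hence their arc-length functions have absolutely continuous inverses. Matching arc lengths gives a change of depth $\phi_z$ with $B_t=\tilde B_{\phi_z(t)}$. Equation \eqref{eq:transport} then yields $L_t=\tilde L_{\phi_z(t)}$, and \eqref{eq:lorentz} gives
\begin{equation}\label{eq:Gz}
G_tz=\tilde G_{\phi_z(t)}z\qquad\text{for all }t.
\end{equation}

\textbf{Step 3: one change of depth for all $z$.} Fix $t$ and let $R_s=G_t-\tilde G_s$. We claim that the union of the spaces $\ker R_s$, over all $s$ with $R_s\neq0$, is Lebesgue null.

Let $s$ be a non-isolated point of $\{s:\rank R_s\leq1\}$. If $\dot R_s$ exists, it is a limit of matrices of rank at most two. On the other hand, $\dot R_s=-\tilde A_s\tilde G_s$ has rank at least three for a.e. $s$. Hence $\rank R_s\geq2$ for a.e. $s$.

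Now consider the open set of $s$ on which a given entry of $R_s$ is non-zero. Solving the equation of that row for the corresponding coordinate parametrizes a hyperplane containing $\ker R_s$. This gives a locally Lipschitz map $(s,\zeta)\mapsto\Lambda_s\zeta\in\R^d$, linear and injective in $\zeta\in\R^{d-1}$. The set $\{(s,\zeta):R_s\Lambda_s\zeta=0\}$ is null, because almost all of its slices are proper subspaces. Its image is null as well, which proves the claim.

By the claim and \eqref{eq:Gz}, for a.e. $z$ we have $G_t=\tilde G_{\phi_z(t)}$ for all $t\in\mathcal T$, and then for all $t$. Fix one such $z$, put $\phi=\phi_z$, and differentiate.
\end{proof}

\begin{remark}
The inclusion in Step~1 does not use the regularity of $\tilde\Theta$. Comparing lengths shows that a regular network has no shortcut: \emph{every} trajectory with the same input--output map satisfies $\int_0^{\tilde T}\|\tilde A_t\|\dd t\geq\sup_z\int_0^T|A_tz_t|\dd t$.
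\end{remark}

\subsection{Recovery of the heads}

\begin{thm}\label{thm:heads}
Let $\Theta$ and $\tilde\Theta$ be regular trajectories with the same input--output map. Then there is a change of depth $\phi$ such that the following statements hold for a.e. $t$.
\begin{enumerate}[label=\upshape(\roman*)]
\item $A_t=\dot\phi(t)\tilde A_{\phi(t)}$, and $\mathcal V_t[\mu]-\dot\phi(t)\tilde{\mathcal V}_{\phi(t)}[\mu]\in\Cf$ for every $\mu$.
\item If both trajectories have finitely many heads, then $\mathfrak m_t=\dot\phi(t)\tilde{\mathfrak m}_{\phi(t)}$.
\end{enumerate}
In particular, two regular trajectories with finitely many heads have the same input--output map if and only if they are equivalent.
\end{thm}

\begin{proof}
\textbf{Step 1: a common time variable.} Take $\phi$ from Proposition~\ref{prop:clock}. Let $\psi$ be the inverse of $t\mapsto t+\phi(t)$, and let $\tilde\psi=\phi\circ\psi$. Both are Lipschitz changes of depth. We replace $\Theta$ by $\dot\psi\,\Theta_\psi$, and we do the same for $\tilde\Theta$ with $\tilde\psi$. This preserves \eqref{eq:moments}, regularity and the input--output maps. We may therefore assume $T=\tilde T$, $\phi=\mathrm{id}$ and $A=\tilde A$. The objects $M_t,B_t,u_t,w_t$ are now common to the two trajectories. From here on, ``good'' means good for both. Writing $\delta k=\tilde k-k$, we turn \eqref{eq:first} into
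\begin{equation}\label{eq:firstdiff}
\int_0^TM_t^*P\delta k_t(\cdot,u_t)\dd t\in\Cf .
\end{equation}

\textbf{Step 2: the kernels.} We prove by induction on $p$ that
\begin{equation}\label{eq:kconf}
P\delta k_t^p(\cdot,w)\in\Cf\qquad\text{for all good }t\text{ and all }w\in\R^d .
\end{equation}
For $p=0$ we have $\delta k_t^0=0$. Assume \eqref{eq:kconf} for all smaller indices. Remove the corresponding terms from \eqref{eq:firstdiff}, divide by $\eta^{p+1}$ and let $\eta\to0$. This gives
\[
\int_0^TM_t^*P\delta k_t^p(\cdot,w_t)\dd t\in\Cf .
\]
Suppose that all the fields in \eqref{eq:kconf} lie in $\mathcal P_j$ for some $j\geq3$, as they do for $j=p+2$. At a fixed good time, their symbol is a polynomial in $(\xi,w)$. By \ref{R3} and Proposition~\ref{prop:local}, for a.e. $z$ it vanishes whenever $\xi\in\Nc\cap(A_tz_t)^\perp$ and $w\perp z_t$. By Lemma~\ref{lem:vary} it vanishes on $\Nc\times\CC^d$. So the fields lie in $\mathcal P_{j-1}$. Repeating this argument, we reach $\mathcal P_2=\Cf$.

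\textbf{Step 3: the velocity fields.} Fix a good $t$ and consider the linear operator
\[
\mathcal Lf(x)=P_x^\perp\int V\,\nabla f(D^\top x)\dd(\tilde\Theta_t-\Theta_t).
\]
By \eqref{eq:kconf}, $\mathcal Lf\in\Cf$ for $f=\langle\cdot,w\rangle^{p+1}$. The finite-dimensional space $\Cf$ is closed under pointwise limits. Using \eqref{eq:moments}, we get $\mathcal Lf\in\Cf$ for $f=\cos\langle\cdot,w\rangle$ and $f=\sin\langle\cdot,w\rangle$. Fourier inversion extends this to $f\in C_c^\infty$. Cutting off at radius $R\to\infty$ extends it to smooth $f$ with bounded gradient. For $f(\zeta)=\log\int e^{\langle\zeta,y\rangle}\dd\mu(y)$ we have $\mathcal Lf=\tilde{\mathcal V}_t[\mu]-\mathcal V_t[\mu]$, which proves (i).

\textbf{Step 4: finitely many heads.} By \eqref{eq:kconf} and Lemma~\ref{lem:symbols}(i), we have $\sigma_t^p=\tilde\sigma_t^p$ on $\Nc\times\CC^d$ for all $p\geq1$. Lemma~\ref{lem:vandermonde} shows that $\tilde{\mathfrak m}_t-\mathfrak m_t$ is concentrated at $D=0$. Its total mass is $\tilde A_t-A_t=0$, so it vanishes.
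\end{proof}

\begin{cor}\label{cor:heads}
Let $\Theta_t$ and $\tilde\Theta_t$ be the empirical measures of $H$ and $\tilde H$ heads. Assume that the two trajectories are regular and have the same input--output map.
\begin{enumerate}[label=\upshape(\roman*)]
\item Suppose that in each network, at a.e. time, the score matrices are distinct and the value matrices are non-zero. Then $H=\tilde H$ and, for a.e. $t$, after relabelling the heads, $D_t^{(h)}=\tilde D_{\phi(t)}^{(h)}$ and $V_t^{(h)}=\dot\phi(t)\tilde V_{\phi(t)}^{(h)}$.
\item Suppose that all heads are tied, and non-zero at a.e. time. Then $T=\tilde T$ and $\Theta_t=\tilde\Theta_t$ for a.e. $t$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) follows by comparing the atoms of the head measures. In (ii) the same comparison gives $\Theta_t=\dot\phi(t)\tilde\Theta_{\phi(t)}$. Both measures have mass one, so $\dot\phi=1$.
\end{proof}

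\begin{remark}[The role of layer normalization]
Remove $P_x^\perp$ from \eqref{eq:pde} and let the tokens move in $\R^d$. Let $E_1,E_2$ be complementary non-zero orthogonal projections, and take
\[
\Theta_t=\alpha(t)\delta_{(E_1,E_1)}+(1-\alpha(t))\delta_{(E_2,E_2)},\qquad 0<\alpha<1 .
\]
The two blocks of coordinates evolve independently, so the output depends on $\alpha$ only through $\int_0^T\alpha$. On the sphere these trajectories are regular, and Theorem~\ref{thm:heads} recovers $\alpha(t)$ for a.e. $t$.
\end{remark}

\begin{remark}[Causal attention]
With a causal mask, take the prompt $(z,\dots,z,y,x)$ with $n$ copies of $z$. The copies follow $z_t$, and the next token follows $M_ty+O(1/n)$. The last token has velocity
\[
P_x^\perp\big(a_t+n^{-1}k_t(x,u_t)+n^{-1}k_t(x,x-z_t)\big)+O(n^{-2}).
\]
Subtracting the first-order response for $y=z$ gives \eqref{eq:first} again. The proofs above use no other information. So Theorem~\ref{thm:heads}(ii) and Corollary~\ref{cor:heads} also hold for causal networks of which only the last output token is observed.
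\end{remark}

\subsection{A continuum of tied heads}

For a continuum of heads, the argument above leaves a conformal field undetermined. Such a field displaces the depth curve by an amount of order $\eps$, and in the tied case this displacement can be detected at order $\eps^2$.

\begin{thm}\label{thm:tied}
Two regular tied trajectories have the same input--output map if and only if they are equivalent. In that case $\mu_t=\tilde\mu_{\phi(t)}$ for every common initial datum and every $t$. Moreover, for a.e. $t$, the difference $\mathcal E(\mu,t)-\dot\phi(t)\tilde{\mathcal E}(\mu,\phi(t))$ does not depend on $\mu$.
\end{thm}

\begin{proof}
Assume that the input--output maps agree. We keep the normalization and the notation of the proof of Theorem~\ref{thm:heads}.

\textbf{Step 1: the form of the remainder.} For good $t$ and $p\geq0$, let
\[
\kappa_t^p(x,w)=\frac1{(p+1)!}\int\langle x,Dw\rangle^{p+1}\dd(\tilde\Theta_t-\Theta_t).
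\]
This function is symmetric in $(x,w)$, and $\nabla_x\kappa_t^p=\delta k_t^p/p!$. By \eqref{eq:kconf}, its spherical gradient in $x$ lies in $\Cf$. The fields $\Omega x$ are divergence-free, hence orthogonal to all gradients. So $\kappa_t^p(\cdot,w)$ is affine on $\Sp$. By parity and symmetry, on $\Sp\times\Sp$ the function $\kappa_t^p$ is constant if $p$ is odd, and it equals $\langle x,S_t^pw\rangle$ for some matrix $S_t^p$ if $p$ is even. Consequently,
\[
P\delta k_t(\cdot,u)=Pc_t(u),\qquad c_t(u)=\sum_{p\ \mathrm{even}}|u|^pS_t^pu .
\]
It suffices to show that all $S_t^p$ vanish at good times. Indeed, Step~3 of the previous proof, with $\{0\}$ in place of $\Cf$, then gives $\mathcal V_t=\tilde{\mathcal V}_t$. Expanding the exponential in \eqref{eq:energy} gives the claim on the energies.

Suppose instead that $p$ is the least even integer for which $S_t:=S_t^p$ is non-zero at some good time. The matrix $S_t$ is a linear function of the moments, so good times are Lebesgue points of $S$.

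\textbf{Step 2: the first-order displacement.} Define
\[
\Xi_t=\int_0^t(\tilde U_s^1-U_s^1)\dd s\in\Cf,\qquad Z_t=(M_t)_*\Xi_t .
\]
By \eqref{eq:expansion}, we have $\Xi_T=0$ and $\tilde\Phi_t[\mu^\eps](x)-\Phi_t[\mu^\eps](x)=\eps Z_t(M_tx)+O(\eps^2)$. Taking $x=z$ and $x=y$ gives
\begin{equation}\label{eq:shifts}
\tilde z_t^1-z_t^1=Z_t(z_t),\qquad \tilde u_t^1-u_t^1=Z_t(z_t+u_t)-Z_t(z_t).
\end{equation}
By \eqref{eq:v1}, the element $\mathsf Z_t\in\mathfrak{so}(1,d)$ that induces $Z_t$ solves the linear equation
\[
\dot{\mathsf Z}_t=\mathsf b(a_t)\mathsf Z_t-\mathsf Z_t\mathsf b(a_t)+\mathsf b\big(A_tZ_t(z_t)+c_t(u_t)\big),\qquad \mathsf Z_0=0 .
\]
Hence $Z_t=\eta^{p+1}Z_t^\circ+O(\eta^{p+2})$. The parameters $(\beta_t,\Omega_t)$ of $Z_t^\circ$ start from zero and solve
\begin{equation}\label{eq:betaomega}
\dot\beta_t=-\Omega_ta_t+A_t(P_{z_t}^\perp\beta_t+\Omega_tz_t)+|w_t|^pS_tw_t,\qquad
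\dot\Omega_t=a_t\beta_t^\top-\beta_ta_t^\top .
\end{equation}

\textbf{Step 3: the displacement is tangent to the depth curve.} We compare the terms of order $\eps^2$ in \eqref{eq:expansion} at time $T$. Substituting $\tilde U^1=U^1+\dot\Xi$ and using $\Xi_0=\Xi_T=0$, we find
\[
\int_0^T\Big(\tilde U_t^2-U_t^2+[\Xi_t,U_t^1]+\tfrac12[\Xi_t,\dot\Xi_t]\Big)\dd t=0 .
\]
We insert \eqref{eq:v1} and \eqref{eq:v2} and discard the terms that lie in $\Cf$. This leaves
\[
\int_0^TM_t^*\Big(P\big(\partial_wk_t(\cdot,u_t)(\tilde u_t^1-u_t^1)\big)+[Z_t,Pk_t(\cdot,u_t)]\Big)\dd t\in\Cf .
\]
By \eqref{eq:shifts}, $\tilde u_t^1-u_t^1=O(\eta^{p+2})$. So the contribution of $k_t^n$ to either term is $O(\eta^{p+n+2})$, and the coefficient of $\eta^{p+3}$ involves only $k_t^0$ and $k_t^1$. Modulo $\mathcal P_3$, this coefficient of the field in parentheses is $[Z_t^\circ,Pk_t^1(\cdot,w_t)]$. Lemma~\ref{lem:symbols}(ii) and Proposition~\ref{prop:local} with $j=4$ now give, for each good $t$, a.e. $z$ and all $w\perp z$,
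\[
\langle\beta_t,\xi\rangle\,\sigma_t^1(\xi,w_t)=0\qquad\text{for all }\xi\in\Nc\cap a_t^\perp .
\]
By the proof of Proposition~\ref{prop:regular}(ii), Lemma~\ref{lem:vary} applies to $\sigma_t^1$. So for a.e. $z$ and a dense set of $w\perp z$, the polynomial $\sigma_t^1(\cdot,w_t)$ does not vanish identically on $\Nc\cap a_t^\perp$. It is then non-zero on a dense subset of this cone. For $d\geq4$ this holds because the cone is irreducible. For $d=3$ it holds because the cone is a pair of conjugate lines and the polynomial is real. The cone spans $a_t^\perp$, so $\beta_t$ is parallel to $a_t$. By continuity in $(z,w)$,
\begin{equation}\label{eq:parallel}
\beta_t\wedge a_t=0\qquad\text{for all good }t\text{ and all }(z,w)\in\mathrm T\Sp .
\end{equation}
Equations \eqref{eq:betaomega} now give $\Omega\equiv0$ and
\begin{equation}\label{eq:beta}
\dot\beta_t=A_tP_{z_t}^\perp\beta_t+|w_t|^pS_tw_t .
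\end{equation}

\textbf{Step 4: a parity obstruction.} Fix a good $t$ with $S_t\neq0$. Suppose that $\beta_t=0$ for some $(z,w)$. Then \eqref{eq:beta} gives $\beta_s/(s-t)\to|w_t|^pS_tw_t$ as $s\to t$. Since $t$ is a Lebesgue point, there are good times $s\to t$ with $A_s\to A_t$. By \eqref{eq:parallel}, we conclude that $S_tw_t\wedge A_tz_t=0$.

The map $(z,w)\mapsto(z_t,w_t)$ is a homeomorphism of $\mathrm T\Sp$. It commutes with $w\mapsto-w$. It also commutes with $z\mapsto-z$, which replaces $M_t(x)$ by $-M_t(-x)$. We may thus take $(z_t,w_t)$ as independent variables. We rename them $(z,w)$ and write $A=A_t$, $S=S_t$. By \eqref{eq:beta}, the vector $\beta_t$ is even in $z$ and odd in $w$. So the continuous function $\langle\beta_t,Az\rangle$ is odd in each variable. By \eqref{eq:parallel} and the previous paragraph, it has no zero on
\[
O=\{(z,w)\in\mathrm T\Sp:\ Sw\wedge Az\neq0\}.
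\]
Hence no path in $O$ joins $(z,w)$ to $(-z,w)$ or to $(z,-w)$.

Let $Sw\neq0$. The linear map $z\mapsto Sw\wedge Az$ has rank at most one on $w^\perp$. Otherwise it would be injective on a plane, and the unit circle of that plane would give a forbidden path. If $d\geq4$, a generic $w$ has $Sw\neq0$ and $\dim A(w^\perp)\geq3$, so this rank is at least two, a contradiction.

If $d=3$, then $A$ is invertible, and the rank bound means that $Sw\in A(w^\perp)$ for all $w$. Thus $A^{-1}S$ is skew-symmetric, that is, $A^{-1}Sw=\omega\times w$ for some $\omega\neq0$. For $z=\omega/|\omega|$, every non-zero $w\perp z$ satisfies $(z,w)\in O$. This gives a path from $(z,w)$ to $(z,-w)$, again a contradiction.
\end{proof}

\begin{remark}
For a continuum of heads, $\Theta_t$ itself cannot be recovered. The tied velocity is the spherical gradient of $\int\log\big(\int e^{\langle Dx,y\rangle}\dd\mu(y)\big)\dd\Theta_t$. It depends only on the laws of the vectors $Dx$, that is, on the Fourier transform of $\Theta_t$ at matrices of rank at most two. It is therefore unchanged if we add to a positive smooth density a small multiple of $\det(\nabla_D)\chi$, with $\chi\in C_c^\infty$.
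\end{remark}

\section{Stability uniformly in depth}\label{sec:stab}

We return to networks with finitely many layers. Let $\theta\in C([0,T];\mathbb W_s^H)$, and let $\Theta_t$ be the empirical measure of its heads. As in \cite[Section~6]{source}, the network with $N$ layers applies the updates
\[
x_i\longmapsto\Pi\Big(x_i+\frac T{NH}\sum_{h=1}^H\frac{\sum_je^{\langle x_i,D_t^{(h)}x_j\rangle}D_t^{(h)}x_j}{\sum_je^{\langle x_i,D_t^{(h)}x_j\rangle}}\Big),\qquad \Pi(x)=\frac x{|x|},
\]
at the times $t=0,T/N,\dots,T-T/N$. We write $\Phi^{\theta,N}(\mathbf x)$ for its output on a finite prompt $\mathbf x$, and $\Phi^{\theta,\infty}(\mathbf x)$ for the output of \eqref{eq:pde}.

\begin{thm}\label{thm:stab}
Let $\mathcal K\subset C([0,T];\mathbb W_s^H)$ be a compact set of regular trajectories whose heads are non-zero at a.e. time. For every $\eps>0$ there are finitely many prompts $\mathbf x^1,\dots,\mathbf x^m$, a tolerance $\delta>0$ and an integer $N_0$ such that, for all $\theta,\tilde\theta\in\mathcal K$ and all $N_0\leq N,\tilde N\leq\infty$,
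\[
\max_{i\leq m}\big|\Phi^{\theta,N}(\mathbf x^i)-\Phi^{\tilde\theta,\tilde N}(\mathbf x^i)\big|\leq\delta
\quad\Longrightarrow\quad
\max_{t\in[0,T]}\mathrm W_2(\Theta_t,\tilde\Theta_t)<\eps .
\]
\end{thm}

\begin{proof}
The pairs with $\max_t\mathrm W_2(\Theta_t,\tilde\Theta_t)\geq\eps$ form a compact subset of $\mathcal K^2$. By Corollary~\ref{cor:heads}(ii) and continuity in $t$, each such pair is distinguished at $N=\tilde N=\infty$ by some finite prompt. The output on a fixed prompt is continuous in $\theta$. By compactness, finitely many prompts distinguish all these pairs, with a gap of at least $3\delta$ for some $\delta>0$.

Since $\Pi(x+hv)=x+hP_x^\perp v+O(h^2)$, the discrete network is a consistent one-step scheme for the particle system. The family $\mathcal K$ is bounded and equicontinuous. The discrete Gr\"onwall inequality therefore gives $\Phi^{\theta,N}(\mathbf x^i)\to\Phi^{\theta,\infty}(\mathbf x^i)$ uniformly on $\mathcal K$. It remains to choose $N_0$ so that these errors are smaller than $\delta$.
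\end{proof}

By Proposition~\ref{prop:regular}, one can take for $\mathcal K$ all tied trajectories with a given modulus of continuity whose matrices have spectrum in a given compact subset of $(0,\infty)$. By inner regularity, one can also choose $\mathcal K$ to contain the tied Ornstein--Uhlenbeck weights with probability arbitrarily close to one. In both cases the prompts and the tolerance do not depend on the number of layers.

\section{Conclusions and Future Directions}

For regular weights, the dependence on depth introduced in \cite{source} is intrinsic to the function that a normalized transformer computes. With finitely many heads, the output determines each head at almost every depth. With tied heads in any number, it determines the hidden states and the energy landscape. In particular, if an optimal control problem over such trajectories matches a target map exactly, then its solution is unique up to equivalence.

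\subsection{Future Research Directions}

Our uniqueness statements require both trajectories to be regular. The reversal that makes \ref{R3} necessary is not available for tied heads, and we do not know whether \ref{R3} can be removed in that case. Centered head distributions, for which $A_t=0$ and the depth curve is a point, lie outside the method. For a continuum of untied heads we have identified the velocity only modulo conformal fields. Theorem~\ref{thm:stab} gives no rate, and a quantitative form of Theorem~\ref{thm:source} would be the natural way to look for one. Finally, feed-forward blocks destroy the M\"obius structure of the consensus flow, so including them will require a different background geometry.

\end{document}
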